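# Data splitting meets a square-root barrier under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the minimum norm interpolants of $M$ disjoint blocks of $n$ observations is known to act as a regularizer. We determine what remains of this effect when the noise is only uncorrelated with the covariates. For a broad class of designs with independent components, the known variance term must be multiplied by $1+M^2/n$, and this is sharp. Under polynomial eigenvalue decay the best rate is then $n^{-1/2}$, however smooth the target. Among symmetric subgaussian component laws, only the Rademacher law escapes. For Gaussian designs the barrier extends to bagging and the jackknife. On one fixed Gaussian design, every linear combination of subsample interpolants with data-independent weights has worst-case excess risk at least $cn^{-1/2}$, while ridge regression attains $O(\log n/n)$.

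## 1 Introduction

A dataset that is too large for one machine can be cut into $M$ blocks, a model can be fitted on each block, and the fits can be averaged. The classical question is how large $M$ may be before accuracy suffers. See [ZDW13, RN16] for parametric models and [ZDW15] for kernel ridge regression.

Mücke, Reiss, Rungenhagen and Klein [MRRK21] observed that the picture changes when every machine interpolates its data. Building on [BLLT20], they showed that the variance of the averaged minimum norm interpolants has order
$$V_M=\tau^2\Big(\frac{k^*}{n}+\frac{n}{M^2R_{k^*}}\Big),\tag{1.1}$$
where $\tau$ is the noise level, $k^*$ an effective dimension and $R_{k^*}$ an effective rank. Thus $M$ is a regularization parameter, and splitting can increase accuracy.

Later work made the analogy with ridge regression exact when dimension and sample size grow proportionally. The limiting risks for disjoint and overlapping blocks were computed in [PDK23]. The best subsample ensemble has the same limiting risk as the best ridge estimator [DPK23]. Patil and Du [PD23] proved that this equivalence needs no linear model: for covariates with independent components it holds for arbitrary responses.

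One may therefore hope to improve [MRRK21] in two ways: to the rates of ridge regression, and to nonlinear regression functions. The target in [MRRK21] is the best linear predictor, whose residual is automatically uncorrelated with the covariates. The analysis, however, assumes that this residual is conditionally centered. Shamir [Sha22] showed that without this assumption a single interpolant can be inconsistent, if the norm of the weak features does not concentrate. With independent components that norm does concentrate. We show that the two improvements are nevertheless incompatible.

**Contributions.**

**1.** We find the worst-case risk of data splitting up to constants, for each target. Misspecification multiplies (1.1) by $1+M^2/n$, unless the components are Rademacher.

**2.** Under polynomial eigenvalue decay, the optimal number of machines becomes $\sqrt n$ and the optimal rate $n^{-1/2}$. Ridge regression is polynomially faster. Up to a logarithm, a single distribution exhibits the barrier for all $n$ and $M$.

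**3.** In dimension $d$, no rule for merging interpolants, linear or not, has worst-case risk below $c\tau^2/d$.

**4.** The rate $n^{-1/2}$ cannot be improved by overlapping blocks, unequal block sizes or signed weights. Under fast geometric decay this holds for all data-independent weights, and under polynomial decay for weights up to a polynomial size. The proof uses exact identities for Gaussian random projections.

**Organization.** Section 2 fixes the model and Section 3 states the results. Section 4 draws consequences for efficiency, and Section 5 compares with earlier work. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. For a random element $U$, let $\|U\|_{L^q}=(\mathbb E\|U\|^q)^{1/q}$. The symbols $\lesssim,\gtrsim,\simeq$ hide positive constants that never depend on $n$, $M$ or the weights of an ensemble.

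## 2 Setup

### 2.1 Linear Regression

Let $\mathcal H$ be $\mathbb R^d$ or $\ell^2$. Let $\Sigma=\operatorname{diag}(\lambda_j)$ have positive, nonincreasing and summable eigenvalues.

**Assumption 2.1.** The covariate is $x=\Sigma^{1/2}z$, where the $z_j$ are i.i.d., symmetric and subgaussian with variance one.

Put $\nu=\operatorname{Var}(z_1^2)$. Then $\nu=0$ exactly when $z_1$ is Rademacher. The response is
$$y=\langle\beta^*,x\rangle+\varepsilon,\qquad \|\Sigma^{1/2}\beta^*\|\le C_*\tau,$$
where $\beta^*\in\mathcal H$ and $C_*$ is a fixed constant.

**Definition 2.2.** The class $\mathcal N$ consists of all noise variables, jointly distributed with $x$, such that
$$\mathbb E\varepsilon=0,\qquad \mathbb E[\varepsilon x]=0,\qquad \mathbb E\varepsilon^4\le\tau^4.$$
The subclass $\mathcal N_0$ is defined by $\mathbb E[\varepsilon\mid x]=0$.

For every $\varepsilon\in\mathcal N$, the vector $\beta^*$ is the best linear predictor, and the excess risk of $\beta$ is $\|\Sigma^{1/2}(\beta-\beta^*)\|^2$. For an estimator based on $n$ i.i.d. observations, set
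$$\mathcal E(\hat\beta)=\sup_{\varepsilon\in\mathcal N}\mathbb E\|\Sigma^{1/2}(\hat\beta-\beta^*)\|^2 .$$
Define $\mathcal E_0$ in the same way with $\mathcal N_0$. The design and the target are fixed in both suprema.

### 2.2 Distributed Ridgeless Regression

For nonempty $S\subseteq\{1,\dots,n\}$, let $\hat\beta_S=X_S^\dagger Y_S$ be the minimum norm interpolant of the observations in $S$. Given disjoint blocks $S_1,\dots,S_M$ of size $b=n/M$, the distributed estimator is
$$\bar\beta_M=\frac1M\sum_{m=1}^M\hat\beta_{S_m}.$$
Rounding $b$ or $M$ down discards at most half of the sample and affects only constants.

More generally, an *ensemble* is an estimator
$$\hat\beta_w=\sum_Sw_S\hat\beta_S,$$
whose weights are real, integrable and independent of the data. They may depend on $n,\Sigma,\beta^*$ and $\tau$, and they need not sum to one. We write $\omega_b=\mathbb E\sum_{|S|=b}w_S$ for the total weight on block size $b$. Data splitting, bagging, the jackknife and extrapolation in the block size are all ensembles.

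## 3 Main Results

### 3.1 A General Error Bound

Fix $a>1$. Following [BLLT20, MRRK21], let
$$r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},\qquad k^*=\min\{k\ge0:r_k\ge ab\}.$$
Define $V_M$ by (1.1), and put
$$\kappa=\frac1b\sum_{j>k^*}\lambda_j,\qquad B_M=\sum_j\lambda_j(\beta_j^*)^2\min\{1,\kappa/\lambda_j\}^2 .$$
Up to constants, $B_M$ is the squared bias of population ridge regression with penalty $\kappa$.

**Assumption 3.1.** One of the following holds.

- **(G)** The design is Gaussian and $2\le k^*\le b/2$. The spectrum is otherwise arbitrary.
- **(P)** $\lambda_j\simeq j^{-\gamma}$ for some $\gamma>1$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1 there is $b_0$ such that, whenever $n/M\ge b_0$,*
$$\mathcal E_0(\bar\beta_M)\simeq B_M+V_M,\qquad 
\mathcal E(\bar\beta_M)\simeq B_M+\Big(1+\mathbf 1\{\nu>0\}\frac{M^2}{n}\Big)V_M .$$
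*The lower bounds hold already for noise with $|\varepsilon|\le\tau$. The constants and $b_0$ depend only on $a$, $C_*$, the law of $z_1$ and, in case (P), the constants in (P).*

The additional term is a squared bias. An interpolant divides the contribution of each observation by its squared distance to the span of the other inputs. This distance concentrates, but its small fluctuations can correlate with $\varepsilon$. The resulting shift is the same on every machine and survives averaging.

### 3.2 Infinite Dimension

Here and in Section 3.4, the design, $\beta^*$ and $\tau$ are fixed, and constants may depend on them. Let $\hat\beta^\lambda$ be the ridge estimator, which minimizes $n^{-1}\|X\beta-Y\|^2+\lambda\|\beta\|^2$ on the whole sample.

**Corollary 3.3 (Square-root barrier).** *Suppose Assumption 2.1 and (P) hold. Let $\beta^*=\Sigma^{\alpha/2}u\ne0$ with $u\in\mathcal H$ and $\alpha\in[0,1]$, and put $s=\gamma(1+\alpha)>1$. For large $n$:*

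1. *$\min_M\mathcal E_0(\bar\beta_M)\lesssim n^{-s/(s+1)}$. If $\nu=0$, the same holds for $\mathcal E$.*
2. *If $\nu>0$, then $\mathcal E(\bar\beta_M)\simeq 1/M+M/n$ whenever $n/M\ge b_0$, and*
$$\min_{1\le M\le n}\mathcal E(\bar\beta_M)\simeq n^{-1/2}.$$
3. *For every $\nu$, ridge regression satisfies $\inf_\lambda\mathcal E(\hat\beta^\lambda)\lesssim n^{-s/(s+1)}$.*

Gaussian and Rademacher designs with the same covariance therefore have different rates. At the cost of a logarithm, the unfavorable noise can be chosen independently of $n$ and $M$.

**Proposition 3.4 (One distribution).** *Let the design be Gaussian and satisfy (P), and let $\beta^*\neq0$. There is one $\varepsilon\in\mathcal N$ such that, for all $n\ge2$ and all $M$,*
$$\mathbb E\|\Sigma^{1/2}(\bar\beta_M-\beta^*)\|^2\gtrsim\frac1{\sqrt n\log n}.$$

### 3.3 Finite Dimension

An interpolant does not change when an observation $(x_l,y_l)$ is multiplied by a nonzero scalar. In finite dimension this loses information that no merging rule can recover.

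**Proposition 3.5 (Arbitrary merging rules).** *Let $x$ be Gaussian in $\mathbb R^d$, $d\ge2$, with any known covariance. There are two pairs $(\beta^*,\varepsilon)$, with $\|\Sigma^{1/2}\beta^*\|\le\tau$ and $\varepsilon\in\mathcal N$, such that the following holds for every $n$. Every estimator that is a function of $(\hat\beta_S)_{|S|\le d}$ has expected excess risk at least $c\tau^2/d$ under one of the two pairs. Here $c>0$ is absolute.*

If the blocks are overparameterized by a constant factor, this bound has order $\tau^2M/n$.

### 3.4 Lower Bound

A bias that depends smoothly on the block size is usually removed by combining several block sizes. Our main lower bound shows that this cannot improve the rate here.

**Theorem 3.6 (Ensembles).** *Let the design be Gaussian and $\beta^*\ne0$. There are $c>0$ and $n_0$ such that*
$$\mathcal E(\hat\beta_w)\ge c\,n^{-1/2}\qquad\text{for all }n\ge n_0$$
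*in each of the following cases:*

1. *$\lambda_j=\rho^j$ with $0<\rho\le1/100$, and the ensemble is arbitrary.*
2. *$\lambda_j=j^{-\gamma}$ with $\gamma>1$, and $\sum_b|\omega_b|/b\le n^{(\gamma-1)/2}/\log^2n$.*

In case 2 the bound is attained by plain splitting with $M\simeq\sqrt n$. The weight condition is mild: its left side is at most $1$ for any convex combination and equals $2$ for the delete-one jackknife. In case 1, ridge regression is better by a factor of order at least $\sqrt n/\log n$.

**Proposition 3.7.** *In case 1 of Theorem 3.6, for large $n$, ridge regression with $\lambda=1/n$ has $\mathcal E(\hat\beta^\lambda)\lesssim\log n/n$. If $\mathbb E[\varepsilon\mid x]=0$ and $\mathbb E[\varepsilon^2\mid x]\le\tau^2$, then splitting with $b=\lceil\log n\rceil$ has expected excess risk $O(\log^3n/n)$.*

The proof of Theorem 3.6 attaches two sequences to an ensemble. The first, $\varphi$, lists the factors by which it multiplies the coordinates of the signal on average. The variance is at least of order $\|\varphi\|^2/n$. The second, $\psi$, lists the responses of one coordinate $i$ to cubic noise. The worst squared bias is at least of order $\|\psi\|^2$. Up to remainders that we control, every integer $J$ satisfies
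$$|\varphi_i|\lesssim\sqrt J\,\|\psi\|+\|\varphi\|/\sqrt J .$$
Consistency requires $\varphi_i\approx1$, and the choice $J\simeq\sqrt n$ gives the barrier.

## 4 Remarks about efficiency

Let $\operatorname{Eff}(M)=\mathcal E(\bar\beta_1)/\mathcal E(\bar\beta_M)$, a worst-case version of the relative efficiency in [MRRK21]. Corollary 3.3 immediately gives the following.

**Corollary 4.1.** *In the setting of Corollary 3.3, if $\nu>0$ and $n/M\ge b_0$, then*
$$\operatorname{Eff}(M)\simeq\min\{M,n/M\}.$$

With conditionally centered noise, the gain stays linear at least up to $M\simeq n^{s/(s+1)}$. Under misspecification that choice gives $\mathcal E(\bar\beta_M)\simeq n^{-1/(s+1)}$. Tuning $M$ by the well-specified theory is thus more harmful the smoother the target is.

## 5 Discussion

**Comparison to the well-specified theory.** The variance term (1.1) is due to [MRRK21]. Ridge-type bias terms such as $B_M$ are familiar from the single machine theory [TB23, CM24]. We do not use the bias bound of order $\operatorname{tr}(\Sigma\Theta)\sqrt{M/n}$ stated in [MRRK21], where $\Theta$ is the prior covariance of $\beta^*$, because it does not hold in general. For a Gaussian design with $\Sigma=I_{2n}$, $\Theta=I_{2n}/(2n)$ and $M=1$, the prior mean of the squared bias is $1/2$.

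**Comparison to ridge regression.** The equivalence in [PD23] holds up to additive errors $o(1)$, for covariances with bounded condition number. Our results are consistent with it. They show that it does not extend to rates of convergence, even for Gaussian covariates and optimally chosen ensembles. The inverse-norm weighting behind the failure was identified in [Sha22]. Theorem 3.2 gives the order of its effect when the weights concentrate.

**Comparison to averaged least squares.** In underparameterized models, averaging also leaves a bias that matters for $M\gg\sqrt n$ [ZDW13, RN16]. There one can use fewer machines or apply a subsampling correction [ZDW13]. For interpolants, fewer machines means less regularization, and Theorem 3.6 excludes the correction.

Our leave-one-out expansion is of the kind used to study inversion bias in sketching [DLDM21]. For sufficiently dense sketches of size $b\gtrsim d$, [GTD24] bounds the squared bias of least squares by $d/b^2$ up to logarithms. The new term in Theorem 3.2 has this form, with an effective dimension in place of $d$. A lower bound and a debiasing method for subsampled least squares appear in [NGDL26].

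**Scope.** Theorem 3.6 does not cover data-dependent weights or modified labels. We do not know whether the weight condition in its second case can be removed.

## References

[BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[CM24] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[DLDM21] M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[DPK23] J.-H. Du, P. Patil, A. Kuchibhotla. Subsample ridge ensembles: equivalences and generalized cross-validation. *ICML*, 2023.

[GTD24] S. Garg, K. Tan, M. Dereziński. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.

[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

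[MRRK21] N. Mücke, E. Reiss, J. Rungenhagen, M. Klein. Data splitting improves statistical performance in overparameterized regimes. arXiv:2110.10956.

[NGDL26] C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[PD23] P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496.

[PDK23] P. Patil, J.-H. Du, A. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. *JMLR*, 2023.

[RN16] J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 2016.

[Sha22] O. Shamir. The implicit bias of benign overfitting. *COLT*, 2022.

[TB23] A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

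[ZDW13] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

[ZDW15] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

## A Proofs of Section 3

For a single block write $X=Z\Sigma^{1/2}$, and let $\zeta_j$ be the $j$-th column of $Z$. Set
$$K=XX^T=\sum_j\lambda_j\zeta_j\zeta_j^T,\qquad K_{-j}=K-\lambda_j\zeta_j\zeta_j^T,$$
$$P=X^\dagger X,\qquad W=\Sigma^{1/2}X^\dagger,\qquad A=\Sigma^{1/2}(I-P)\Sigma^{1/2}.$$
The $j$-th row of $W$ is $W_j=\lambda_jK^{-1}\zeta_j$. Let $\theta=\Sigma^{1/2}\beta^*$. For a block of size $b$ put $p_j=p_j(b)=\mathbb EP_{jj}$, which is nondecreasing in $b$. By symmetry of the components, $\mathbb EP$ is diagonal.

We use four standard facts, with $1\le q<\infty$ fixed.

**(F1)** For $v\in\mathcal H$ and self-adjoint trace class $\Gamma$, we have $\|\langle v,z\rangle\|_{L^q}\lesssim\|v\|$ and $\|z^T\Gamma z-\operatorname{tr}\Gamma\|_{L^q}\lesssim\|\Gamma\|_F$ [Ver18, Sections 2.6 and 6.2]. With Hölder's inequality this gives $\|\Gamma z\|_{L^q}\simeq\|\Gamma\|_F$.

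**(F2)** An $N\times k$ matrix of independent copies of $z_1$, with $N\ge C_0k$, satisfies $s_{\min}^2\ge N/4$ with probability at least $1-2e^{-cN}$ [Ver18, Theorem 4.6.1].

**(F3)** A standard Gaussian $N\times k$ matrix with $k\ge2$ and $N\ge k+4$ satisfies, for $t\ge1$,
$$\mathbb P\Big(s_{\min}^{-1}\ge \frac{te\sqrt N}{N-k+1}\Big)\le t^{-(N-k+1)}$$
[HMT11, Proposition 10.4].

**(F4)** If $X$ has at most $b$ rows, its restriction $X_{>k}$ to the coordinates $j>k$ satisfies $\|X_{>k}\|_{L^q}^2\lesssim\sum_{j>k}\lambda_j+b\lambda_{k+1}$. This follows from Bernstein's inequality and a net of the unit sphere, as in [BLLT20].

### A.1 Proofs of Section 3.1

Throughout this subsection $b\ge b_0$. Put
$$T=b\kappa,\qquad \pi_j=\min\{1,\lambda_j/\kappa\},\qquad D=\sum_j\pi_j^2.$$
In case (P) we have $r_k\simeq k+1$, so $k^*\simeq b$ and $\kappa\simeq b^{-\gamma}$. In both cases the definition of $k^*$ gives $\lambda_{k^*+1}\le\kappa/a<\lambda_{k^*}$. Hence
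$$\pi_1\ge\pi_2\ge\frac1a,\qquad D\simeq k^*+\frac{b^2}{R_{k^*}}\lesssim b,\qquad V_M\simeq\frac{\tau^2D}{n}.\tag{A.1}$$

**Lemma A.1.** *Fix $q$, and let $X$ have $b-1$ or $b$ rows. For $b_0$ large enough, uniformly in $j$:*

1. *$\|K^{-1}\|_{L^q}\le\|K_{-j}^{-1}\|_{L^q}\lesssim1/T$.*
2. *The $L^q$ norms of $\|W\|$, $\|A\|$, $\|A\|_F$ and $\operatorname{tr}A$ are at most constant multiples of $b^{-1/2}$, $\kappa$, $\kappa\sqrt D$ and $T$, respectively.*
3. *$\mathbb E[1/A_{jj}]\lesssim1/(\kappa\pi_j)$ and $\mathbb EA_{jj}\simeq\kappa\pi_j$.*

*Proof.* 1. In case (G), let $T'=\sum_{l>k^*,\,l\ne j}\lambda_l\ge T/2$ and $N=\lfloor ab\rfloor-1$. The numbers $N\lambda_l/T'$, for $l>k^*$ and $l\neq j$, lie in $[0,1]$ and sum to $N$. They are therefore the inclusion probabilities of a random set $S$ of size $N$. To construct it, place consecutive intervals of these lengths on $[0,N)$ and select those hit by a uniformly shifted integer lattice. Thus
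$$K_{-j}\succeq T'\,\mathbb E_S\Big[\frac1N\sum_{l\in S}\zeta_l\zeta_l^T\Big].$$
The function $\lambda_{\min}(\cdot)^{-q}$ is convex on positive definite matrices. Jensen's inequality and (F3) give the claim.

In case (P), take $N=2^l\lceil C_0b\rceil$ for $l\ge0$. Apply (F2) to $N$ of the first $N+1$ columns, omitting column $j$. With probability at least $1-2\exp(-c2^lb)$,
$$\lambda_{\min}(K_{-j})\ge N\lambda_{N+1}/4\gtrsim2^{-l(\gamma-1)}T.$$
Summing over $l$ bounds every inverse moment.

2. Put $k=k^*$ in case (G) and $k=\lfloor(b-1)/C_0\rfloor$ in case (P). Then $\lambda_{k+1}\lesssim\kappa$ and $\sum_{j>k}\lambda_j\lesssim T$. Let $\sigma$ be the least singular value of the first $k$ columns of $Z$. Splitting $u\in\mathcal H$ at coordinate $k$ gives
$$\|\Sigma^{1/2}u\|^2\le\frac2{\sigma^2}\big(\|Xu\|^2+\|X_{>k}\|^2\|u\|^2\big)+\lambda_{k+1}\|u\|^2 .$$
Also $\|\Sigma^{1/2}u\|^2\le\lambda_1\|u\|^2$. Consequently
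$$\|\Sigma^{1/2}u\|^2\le\Xi\Big(\frac{\|Xu\|^2}{b}+\kappa\|u\|^2\Big),\qquad 
\Xi=\min\Big\{C+\frac{Cb}{\sigma^2}\Big(1+\frac{\|X_{>k}\|^2}{T}\Big),\frac{\lambda_1}{\kappa}\Big\}.$$
Every fixed moment of $\Xi$ is bounded for large $b$. In case (G) this follows from (F3) and (F4). In case (P) use (F2) and (F4), and use $\lambda_1/\kappa\lesssim b^\gamma$ on the exceptional event of (F2).

Taking $u$ in the kernel of $X$ gives $\|A\|\le\Xi\kappa$. Taking $u=X^\dagger v$ gives $\|W\|^2\le\Xi(1/b+\kappa\|K^{-1}\|)$. Since $A\preceq\Sigma$, the $j$-th eigenvalue of $A$ is at most $\min\{\|A\|,\lambda_j\}\le(1+\Xi)\kappa\pi_j$. As $\sum_j\pi_j\le k^*+b\lesssim b$, the remaining bounds follow.

3. The Sherman–Morrison formula gives $1/A_{jj}=1/\lambda_j+\zeta_j^TK_{-j}^{-1}\zeta_j$. By independence and part 1, its mean is at most $1/\lambda_j+C/\kappa$. Jensen's inequality now bounds $\mathbb EA_{jj}$ from below. The upper bound follows from $A_{jj}\le\min\{\lambda_j,\|A\|\}$. ∎

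From now on, $A$ is formed from the first $b-1$ rows of a block, and $(z,y)$ denotes its last observation. Put $Q=z^TAz$ and $\bar Q=\operatorname{tr}A=\mathbb E[Q\mid A]$. The variable $Q$ is the squared distance of the last input to the span of the others, so $1/Q=(K^{-1})_{bb}$. Lemma A.1 and Jensen's inequality give
$$\|1/Q\|_{L^q}+\|1/\bar Q\|_{L^q}\lesssim1/T.\tag{A.2}$$
The last column of $W$ is $Az/Q$. By exchangeability,
$$\mathbb E[WY]=\mathbb E[G(z)y],\qquad G(z)=b\,\mathbb E[Az/Q\mid z].\tag{A.3}$$

Changing the sign of a column of $Z$ preserves its law and changes only the sign of the corresponding row of $W$. Hence $G_j$ is odd in $z_j$ and even in every other coordinate. Also $\mathbb E[G_jz_j]=\mathbb E\langle W_j,\zeta_j\rangle=p_j$. The functions
$$G_j^\perp=G_j-p_jz_j$$
are therefore orthogonal in $L^2$ to each other and to all affine functions of $z$.

**Lemma A.2.** *Let $\eta=\sqrt D/b$.*

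1. *$\|G_j^\perp\|_{L^4}\lesssim\eta$ for all $j$. If $\nu=0$, then $G_j^\perp=0$.*
2. *If $\nu>0$, there is a function $h$ of $z$, orthogonal to all affine functions, with $|h|\le1$ and $\mathbb E[G_1^\perp h]\gtrsim\eta$.*

*Proof.* 1. We use the two expansions
$$\frac1Q=\frac1{\bar Q}-\frac{Q-\bar Q}{\bar QQ}=\frac1{\bar Q}-\frac{Q-\bar Q}{\bar Q^2}+\frac{(Q-\bar Q)^2}{\bar Q^2Q}.\tag{A.4}$$
Applying (F1) conditionally on $A$ gives $\|(Az)_j\|_{L^q}\lesssim\kappa$ and $\|Q-\bar Q\|_{L^q}\lesssim\kappa\sqrt D$.

The term $1/\bar Q$ contributes a linear function to $G_j$. By the first expansion, (A.2) and Hölder's inequality, the rest has $L^4$ norm at most $Cb\kappa^2\sqrt D/T^2=C\eta$. Subtracting its projection onto the linear functions preserves this bound, by (F1).

If $\nu=0$, then $z_jG_j$ is a function of independent signs that is even in each of them. It is therefore constant.

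2. Let $D'=\sum_{j\ge2}\pi_j^2$, so that $D'\simeq D$ by (A.1). The function
$$g=\frac{z_1}{\sqrt{D'}}\sum_{j\ge2}\pi_j(z_j^2-1)$$
is orthogonal to all affine functions, and $\mathbb Eg^2=\nu$. Independence and symmetry give, for $j\ge2$,
$$\mathbb E\big[(Az)_1(Q-\bar Q)z_1(z_j^2-1)\mid A\big]=\nu(A_{11}A_{jj}+2A_{1j}^2).$$
The function $(u,v,t)\mapsto1/(uvt^2)$ is convex for positive arguments. Hence Lemma A.1 gives
$$\mathbb E\frac{A_{11}A_{jj}}{\bar Q^2}\ge\frac1{\mathbb E[1/A_{11}]\,\mathbb E[1/A_{jj}]\,(\mathbb E\bar Q)^2}\gtrsim\frac{\pi_j}{b^2}.$$
The last term of (A.4) contributes to $G_1$ a function of $L^2$ norm at most $Cb\kappa^3D/T^3=C\eta^2$. Therefore
$$-\mathbb E[G_1^\perp g]\ge c\nu\eta-C\eta^2.$$
Since $\eta\lesssim b^{-1/2}$, enlarging $b_0$ gives $\|G_1^\perp\|_{L^2}\gtrsim\eta$.

It remains to replace $g$ by a bounded function. For affine $\ell$ put $f=G_1^\perp-\ell$. Then $\|f\|_{L^2}^2=\|G_1^\perp\|_{L^2}^2+\|\ell\|_{L^2}^2$. Part 1 and (F1) imply $\|f\|_{L^4}\lesssim\|f\|_{L^2}$, so
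$$\|f\|_{L^1}\ge\|f\|_{L^2}^3/\|f\|_{L^4}^2\gtrsim\eta .$$
Thus $G_1^\perp$ has $L^1$ distance at least $c\eta$ from the affine functions. The Hahn–Banach theorem provides $h$. ∎

**Lemma A.3.** *For every $\varepsilon\in\mathcal N$,*
$$\operatorname{Var}(WY):=\mathbb E\|WY-\mathbb E[WY]\|^2\lesssim\tau^2D/b.$$
*Moreover, $\mathbb E\|W\|_F^2\gtrsim D/b$.*

*Proof.* Let $W',Y'$ be formed from the first $b-1$ observations. Then
$$WY-W'Y'=\big(y-\langle W'Y',z\rangle\big)\frac{Az}{Q}.$$
We have $\|y\|_{L^4}\lesssim\tau$ and $\|W'Y'\|_{L^3}\le\|W'\|_{L^{12}}\|Y'\|_{L^4}\lesssim\tau$. By (F1), the first factor has $L^3$ norm $O(\tau)$. The second has $L^6$ norm $O(\sqrt D/b)$. The Efron–Stein inequality gives
$$\operatorname{Var}(WY)\le b\,\mathbb E\|WY-W'Y'\|^2\lesssim\tau^2D/b.$$

For the lower bound, (F1) and Lemma A.1 give $\mathbb E\|Az\|\gtrsim\|\mathbb EA\|_F\gtrsim\kappa\sqrt D$ and $\mathbb EQ^2\lesssim T^2$. By the Cauchy–Schwarz inequality,
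$$\mathbb E\|W\|_F^2=b\,\mathbb E\frac{\|Az\|^2}{Q^2}\ge b\,\frac{(\mathbb E\|Az\|)^2}{\mathbb EQ^2}\gtrsim\frac Db.\qquad∎$$

*Proof of Theorem 3.2.* The blocks are i.i.d., so (A.3) gives
$$\mathbb E\|\Sigma^{1/2}(\bar\beta_M-\beta^*)\|^2=\sum_j\big((p_j-1)\theta_j+\mathbb E[G_j^\perp\varepsilon]\big)^2+\frac{\operatorname{Var}(WY)}M.\tag{A.5}$$
Part 3 of Lemma A.1, applied with $b$ rows, shows that $1-p_j\simeq\min\{1,\kappa/\lambda_j\}$. Hence $\sum_j(1-p_j)^2\theta_j^2\simeq B_M$.

Bessel's inequality and Lemma A.2 give
$$\sum_j\mathbb E[G_j^\perp\varepsilon]^2\lesssim\tau^2\eta^2\simeq\frac{M^2}{n}V_M.$$
This sum vanishes if $\nu=0$ or $\varepsilon\in\mathcal N_0$. Together with Lemma A.3, this proves the upper bounds.

For the lower bounds we use three choices of noise in (A.5). The choice $\varepsilon=0$ gives $cB_M$. An independent sign times $\tau$ gives at least $\tau^2\mathbb E\|W\|_F^2/M\gtrsim V_M$. Both choices belong to $\mathcal N_0$. If $\nu>0$, one of $\varepsilon=\pm\tau h$ gives $c\tau^2\eta^2$. The largest of these bounds is at least a third of their sum. ∎

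### A.2 Exact identities for Gaussian designs

In this subsection the design is Gaussian, $\mathcal H=\ell^2$, and $b\ge1$ is arbitrary. For every $N$, the matrix $K$ dominates $\lambda_N$ times a Wishart matrix with $N$ degrees of freedom. Hence $W$ has all moments, and (A.3) and the symmetries of $G$ hold for every $b$.

Define the cubic Hermite polynomials $h_{jk}=z_j(z_k^2-1)$ for $j\ne k$ and $h_{jj}=z_j^3-3z_j$. For fixed $j$ they are orthogonal to each other and to all affine functions. By Gaussian hypercontractivity, there is an absolute $c_1>0$ such that
$$c_1\tau\sum_kv_kh_{jk}\in\mathcal N\qquad\text{whenever }\|v\|\le1.\tag{A.6}$$
Put
$$t_{jk}=t_{jk}(b)=\frac{\mathbb E[P_{jj}P_{kk}+2P_{jk}^2]}{b+2},\qquad L_{jk}=\mathbb E[P_{jj}P_{kk}+P_{jk}^2].$$

**Lemma A.4.** *For all $j,k$,*
$$\mathbb E[G_jh_{jk}]=-2t_{jk},\qquad\sum_kt_{jk}=p_j,\qquad(\lambda_j-\lambda_k)L_{jk}=\lambda_jp_k-\lambda_kp_j .$$

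*Proof.* The second identity follows from $\operatorname{tr}P=b$ and $P^2=P$.

Let $\Pi_{jk}=\langle W_j,\zeta_k\rangle=\sqrt{\lambda_j/\lambda_k}\,P_{jk}$. Replacing $Z$ by $OZ$, with $O$ orthogonal, preserves its law and rotates every $W_j$ and $\zeta_j$ by $O$. For Haar distributed $O$,
$$\mathbb E_O\sum_{l=1}^b(Ou)_l(Ov)_l(Ow)_l^2=\frac{\langle u,v\rangle\|w\|^2+2\langle u,w\rangle\langle v,w\rangle}{b+2}.$$
Taking $(u,v,w)=(W_j,\zeta_j,\zeta_k)$ yields
$$(b+2)\,\mathbb E[G_jz_jz_k^2]=\mathbb E[P_{jj}\|\zeta_k\|^2]+2\,\mathbb E[\Pi_{jk}\langle\zeta_j,\zeta_k\rangle].\tag{A.7}$$

Gaussian integration by parts in $\zeta_k$ shows that $\mathbb E[F(\langle\zeta_l,\zeta_k\rangle-b\mathbf 1\{l=k\})]$ is the mean derivative of $F$ along $\zeta_k\mapsto\zeta_k+t\zeta_l$ at $t=0$. We apply this with $F=P_{jj}$ and $F=\Pi_{jk}$, which are bounded and have bounded derivatives along the paths used. With $dK^{-1}=-K^{-1}(dK)K^{-1}$ we obtain, for $j\ne k$,
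$$\mathbb E[P_{jj}\|\zeta_k\|^2]=bp_j-2\mathbb EP_{jk}^2,\qquad \mathbb E[P_{jj}\|\zeta_j\|^2]=(b+2)p_j-2\mathbb EP_{jj}^2,$$
$$\mathbb E[\Pi_{jk}\langle\zeta_j,\zeta_k\rangle]=p_j-L_{jk}.\tag{A.8}$$
Substitution into (A.7) gives $\mathbb E[G_jz_jz_k^2]=p_j-2t_{jk}$ for $j\neq k$, and $\mathbb E[G_jz_j^3]=3p_j-2t_{jj}$. This is the first identity.

Finally, $\Pi_{jk}/\lambda_j$ is symmetric in $j$ and $k$. By (A.8), $(p_j-L_{jk})/\lambda_j=(p_k-L_{jk})/\lambda_k$, which is the third identity. ∎

### A.3 Proofs of Section 3.2

The following bound for ridge regression is standard. We include its proof.

**Lemma A.5.** *Let $\operatorname{df}(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$. Under Assumption 2.1 there is $c>0$ such that $\operatorname{df}(\lambda)\le cn$ implies*
$$\mathcal E(\hat\beta^\lambda)\lesssim\sum_j\frac{\lambda^2\theta_j^2}{(\lambda+\lambda_j)^2}+\frac{\tau^2\operatorname{df}(\lambda)}n+\tau^2\Big(1+\frac{\lambda_1}\lambda\Big)e^{-cn}.$$

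*Proof.* Let $\Sigma_\lambda=\Sigma+\lambda I$, $\beta^\lambda=\Sigma_\lambda^{-1}\Sigma\beta^*$ and $\hat\Sigma=X^TX/n$. The first term of the bound is $\|\Sigma^{1/2}(\beta^\lambda-\beta^*)\|^2$. The vector $U=x(y-\langle\beta^\lambda,x\rangle)$ has mean $\lambda\beta^\lambda$. If $\bar U$ is its sample mean, then
$$\hat\beta^\lambda-\beta^\lambda=(\hat\Sigma+\lambda I)^{-1}(\bar U-\mathbb EU).$$

For subgaussian vectors with covariance $\Gamma$ and $\|\Gamma\|\le1$, the sample covariance has operator norm error $O(\sqrt{(\operatorname{tr}\Gamma+t)/n})$ with probability at least $1-e^{-t}$, provided $t\ge1$ and $\operatorname{tr}\Gamma+t\le n$ [KL17]. Applied to $\Sigma_\lambda^{-1/2}x$, this gives $\hat\Sigma+\lambda I\succeq\Sigma_\lambda/2$ outside an event of probability $O(e^{-2cn})$.

When this inequality holds,
$$\|\Sigma^{1/2}(\hat\beta^\lambda-\beta^\lambda)\|^2\le4\|\Sigma_\lambda^{-1/2}(\bar U-\mathbb EU)\|^2.$$
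The right side has mean $O(\tau^2\operatorname{df}(\lambda)/n)$, by (F1) and the Cauchy–Schwarz inequality. On the exceptional event, use $\|\hat\beta^\lambda\|^2\le\|Y\|^2/(n\lambda)$ and the Cauchy–Schwarz inequality. ∎

*Proof of Corollary 3.3.* Under (P) we have $D\simeq b$, so $V_M\simeq1/M$. Moreover,
$$B_M\le\kappa^{1+\alpha}\|u\|^2\lesssim b^{-s}\le M/n.$$
Part 1 follows from Theorem 3.2 with $b\simeq n^{1/(s+1)}$. The same theorem gives part 2 for $b\ge b_0$. For $b<b_0$, the risk with $\varepsilon=0$ is at least the positive constant $\sum_j(1-p_j(b_0))^2\theta_j^2$. Part 3 follows from Lemma A.5 with $\lambda=n^{-\gamma/(s+1)}$, since $\operatorname{df}(\lambda)\simeq\lambda^{-1/\gamma}$. ∎

*Proof of Proposition 3.4.* Choose $i$ with $\theta_i\ne0$. Let $v$ be the unit vector proportional to $(k^{-1/2}/\log(k+1))_{k\ge1}$, and let $\xi$ be an independent sign. By (A.6),
$$\varepsilon=\frac\tau2\Big(\xi+c_1\operatorname{sign}(\theta_i)\sum_kv_kh_{ik}\Big)\in\mathcal N.$$
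By Lemma A.4, the mean error in coordinate $i$ has absolute value
$$(1-p_i)|\theta_i|+c_1\tau\sum_kv_kt_{ik}.$$
For $b<b_0$, the first term is bounded below by a positive constant.

For $b\ge b_0$, the inequality $P_{kk}\le\lambda_k\zeta_k^TK_{-k}^{-1}\zeta_k$ and Lemma A.1 give $t_{ik}\le3p_k/b\lesssim\lambda_k/T$. Hence $\sum_{k>Cb}t_{ik}\lesssim C^{1-\gamma}$. On the other hand, $\sum_kt_{ik}=p_i(b)\ge p_i(1)>0$. For a large constant $C$ it follows that $\sum_{k\le Cb}t_{ik}\gtrsim1$.

Since $v$ is decreasing and $t_{ik}\ge0$, the squared bias is at least $c/(b\log^2n)$. By Lemma A.3, the sign $\xi$ contributes variance at least $cb/n$. The sum is at least $2c/(\sqrt n\log n)$. ∎

### A.4 Proofs of Section 3.3

*Proof of Proposition 3.5.* Write $z=\|z\|u$, where $u$ is uniform on the sphere and independent of $\|z\|$. Let $m$ be the median of $\|z\|^2$. Set $y=c_2\tau\|z\|\xi/\sqrt d$, with two choices of the sign $\xi$. In the first, $\xi$ is uniform and independent of $z$. In the second,
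$$\xi=\operatorname{sign}(u_1)\operatorname{sign}(\|z\|^2-m).$$
In each case let $\beta^*$ be the best linear predictor and $\varepsilon$ its residual. For a small absolute $c_2$, we have $\varepsilon\in\mathcal N$ and $\|\Sigma^{1/2}\beta^*\|\le\tau$.

In both cases $\xi$ is uniform and independent of $u$. The interpolation constraint reads $\langle\Sigma^{1/2}u,\beta\rangle=c_2\tau\xi/\sqrt d$ and involves only $(u,\xi)$. The family $(\hat\beta_S)_{|S|\le d}$ therefore has the same law in both cases.

In the first case $\theta=\mathbb E[yz]=0$. In the second,
$$\theta_1=\frac{c_2\tau}{\sqrt d}\,\mathbb E|u_1|\;\mathbb E\big|\|z\|^2-m\big|\gtrsim\frac\tau{\sqrt d}.$$
Here we used $\mathbb E|u_1|\simeq d^{-1/2}$, and that $\|z\|^2$ has variance $2d$ and fourth central moment $O(d^2)$. An estimator with the same law in both cases has expected excess risk at least $\theta_1^2/4$ in one of them. ∎

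### A.5 Proofs of Section 3.4

Fix $i$ with $\theta_i\ne0$, and let $\Delta^2=\mathcal E(\hat\beta_w)$, which we may assume finite. Define
$$\varphi_j=\sum_b\omega_bp_j(b),\qquad\psi_j=\sum_b\omega_bt_{ij}(b),\qquad\chi_j=\sum_b\omega_bt_{jj}(b).$$

**Lemma A.6.** $\ |1-\varphi_i|+\|\psi\|+\sup_j|\chi_j|+\|\varphi\|/\sqrt n\lesssim\Delta$.

*Proof.* With $\varepsilon=0$, the $j$-th coordinate of $\Sigma^{1/2}\hat\beta_w$ has mean $\varphi_j\theta_j$. This bounds $|1-\varphi_i|$.

With $\varepsilon=\pm c_1\tau\sum_kv_kh_{ik}$ and $\|v\|\le1$, Lemma A.4 shows that the mean error in coordinate $i$ is $(\varphi_i-1)\theta_i\mp2c_1\tau\langle v,\psi\rangle$. Maximizing over $v$ and the sign bounds $\|\psi\|$. The noise $\pm c_1\tau h_{jj}$ bounds $|\chi_j|$ in the same way, using coordinate $j$.

Finally, write $\Sigma^{1/2}\hat\beta_w=\mathcal WY$, where $\mathcal W$ depends only on the weights and the $n$ inputs. Noise equal to an independent sign times $\tau$ gives $\tau^2\mathbb E\|\mathcal W\|_F^2\le\Delta^2$. If $\zeta_j\in\mathbb R^n$ is the $j$-th column of the whole standardized design, then $\varphi_j=\mathbb E\langle\mathcal W_j,\zeta_j\rangle$. Hence $\varphi_j^2\le n\mathbb E\|\mathcal W_j\|^2$, and we sum over $j$. ∎

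The eigenvalues in Theorem 3.6 are distinct. For $j\neq k$ and a summable sequence $u$, define
$$\mu_{jk}=\frac{\lambda_k}{\lambda_j-\lambda_k},\qquad(Hu)_j=\sum_{k\ne j}\mu_{jk}(u_k-u_j),\qquad\ell_j(u)=\sum_ku_k+(Hu)_j.$$
Equivalently,
$$\ell_j(u)=u_j\Big(1-\sum_{k\ne j}\mu_{jk}\Big)+\sum_{k\ne j}\frac{\lambda_j}{\lambda_j-\lambda_k}u_k.\tag{A.9}$$
The next identity is the central step. Its coefficients do not depend on the block size, so it is preserved by arbitrary signed combinations.

**Lemma A.7.** *Let $\delta_k(b)=t_{ik}(b)-p_k(b)/(b+2)$. For every $j$,*
$$\varphi_i=\varphi_j-(H\psi)_j-\tfrac23\chi_j+\sum_b\omega_b\,\ell_j(\delta(b)).\tag{A.10}$$
*Moreover, $|\delta_k(b)|\lesssim(\lambda_k+\mathbb EP_{ik}^2)/b$.*

*Proof.* Fix $b$. The third identity of Lemma A.4 reads $L_{jk}=p_k+\mu_{jk}(p_k-p_j)$ for $k\neq j$. Using $\operatorname{tr}P=b$ and $P^2=P$, we get
$$\ell_j(p)=p_j+\sum_{k\ne j}L_{jk}=(b+2)p_j-2\mathbb EP_{jj}^2=(b+2)\big(p_j-\tfrac23t_{jj}\big).$$
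On the other hand, $\ell_j(t_{i\cdot})=p_i+(Ht_{i\cdot})_j$, since $\sum_kt_{ik}=p_i$. As $t_{i\cdot}=p/(b+2)+\delta$, we obtain
$$p_i+(Ht_{i\cdot})_j=p_j-\tfrac23t_{jj}+\ell_j(\delta).$$
Multiplying by $\omega_b$ and summing gives (A.10).

For $k\ne i$ we have $(b+2)\delta_k=\mu_{ik}(p_k-p_i)+\mathbb EP_{ik}^2$, and $|\mu_{ik}|\lesssim\lambda_k$ because $i$ is fixed. For $k=i$ we have $(b+2)|\delta_i|\le3\lesssim\lambda_i$. ∎

**Lemma A.8.** *For either spectrum and every integer $J\ge1$,*
$$\sum_{J<j\le2J}(Hu)_j^2\lesssim J^2\|u\|^2,\qquad\max_{J<j\le2J}\sum_{k\ne j}|\mu_{jk}|\lesssim J\log(2J).$$

*Proof.* Let $J<j\le2J$. For polynomial decay, $\mu_{jk}=((k/j)^\gamma-1)^{-1}$. Thus
$$\mu_{jk}=\frac{j}{\gamma(k-j)}+O(1)\quad(k\le4J),\qquad|\mu_{jk}|\lesssim(J/k)^\gamma\quad(k>4J).$$
By Hilbert's inequality, the matrix $(1/(k-j))_{j\ne k}$ has operator norm at most $\pi$. The singular part of $\mu$ therefore has norm $O(J)$. Its signed row sums are
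$$\frac j\gamma\Big(\sum_{l=1}^{4J-j}\frac1l-\sum_{l=1}^{j-1}\frac1l\Big)=O(J),$$
and its absolute row sums are $O(J\log(2J))$. The remaining part has Hilbert–Schmidt norm $O(J)$ and absolute row sums $O(J)$. Both claims follow.

For geometric decay, $|\mu_{jk}|\lesssim1$ for $k\le4J$, and $|\mu_{jk}|\lesssim\rho^{k/2}$ for $k>4J$. The same argument applies without a singular part. ∎

Under fast geometric decay, the variance also controls the weights.

**Lemma A.9.** *If $\lambda_j=\rho^j$ with $\rho\le1/100$, then $\max_b|\omega_b|\le6\|\varphi\|$. Moreover, $\mathbb EP_{ik}^2\lesssim\rho^{k/4}$ uniformly in $b$ and $k$.*

*Proof.* Let $Z_1$ consist of the first $b$ columns of $Z$. Row reduction turns $X$ into $[I,F]$, where
$$F_{kl}=\rho^{(l-k)/2}(Z_1^{-1}\zeta_l)_k,\qquad k\le b<l.$$
The variable $(Z_1^{-1}\zeta_l)_k$ is standard Cauchy. Indeed, it is the ratio of the components of $\zeta_l$ and $\zeta_k$ normal to the other columns of $Z_1$. Hence $\mathbb E\min\{1,F_{kl}^2\}\le(4/\pi)\rho^{(l-k)/2}$.

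The row space of $X$ contains $e_k+\sum_lF_{kl}e_l$, and its kernel contains $e_l-\sum_kF_{kl}e_k$. Thus $1-P_{kk}\le\sum_lF_{kl}^2$ and $P_{ll}\le\sum_kF_{kl}^2$. Both left sides are at most $1$, so for all $k$ and $b$,
$$\big|p_k(b)-\mathbf 1\{k\le b\}\big|\le\frac4\pi\,\frac{\rho^{\max\{b+1-k,\;k-b\}/2}}{1-\sqrt\rho}.\tag{A.11}$$
The sum of the right side over $b$ is at most $(8/\pi)\sqrt\rho/(1-\sqrt\rho)^2<1/3$.

Let $\Omega_k=\sum_{b\ge k}\omega_b$. Then $|\Omega_k|\le\|\varphi\|+\frac13\max_b|\omega_b|$. Since $\omega_k=\Omega_k-\Omega_{k+1}$, the first claim follows.

For $k\ne i$ we have $\mathbb EP_{ik}^2\le\min\{1-p_i,p_k\}$. By (A.11), $1-p_i\lesssim\rho^{b/2}\le\rho^{k/4}$ if $b\ge k/2$, and $p_k\lesssim\rho^{k/4}$ otherwise. The case $k=i$ is trivial. ∎

*Proof of Theorem 3.6.* Let $J=\lceil\sqrt n\rceil$ and
$$\mathrm{Rem}=\max_{J<j\le2J}\sum_b|\omega_b|\,|\ell_j(\delta(b))|.$$
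Average (A.10) over $J<j\le2J$. The Cauchy–Schwarz inequality and Lemma A.8 give
$$|\varphi_i|\lesssim\frac{\|\varphi\|}{\sqrt J}+\sqrt J\|\psi\|+\sup_j|\chi_j|+\mathrm{Rem}.$$
With Lemma A.6 this becomes
$$1\lesssim n^{1/4}\Delta+\mathrm{Rem}.\tag{A.12}$$

**Geometric decay.** Lemmas A.7 and A.9 give $|\delta_k(b)|\lesssim\rho^{k/4}$. Also $\lambda_j/|\lambda_j-\lambda_k|\lesssim\min\{1,\rho^{j-k}\}$. By (A.9) and Lemma A.8,
$$|\ell_j(\delta(b))|\lesssim J\log(2J)\rho^{J/4}.$$
Lemmas A.9 and A.6 give $\sum_b|\omega_b|\le6n\|\varphi\|\lesssim n^{3/2}\Delta$. Hence $\mathrm{Rem}\lesssim\Delta$.

**Polynomial decay.** Since $P_{ik}=\sqrt{\lambda_k/\lambda_i}\,\langle W_i,\zeta_k\rangle$,
$$\mathbb EP_{ik}^2\lesssim\lambda_k\|W\|_{L^4}^2\|\zeta_k\|_{L^4}^2\lesssim\lambda_k.$$
The last step uses Lemma A.1 for $b\ge b_0$, and finiteness of the moments of $W$ for the finitely many smaller $b$. Thus $|\delta_k(b)|\lesssim\lambda_k/b$. By (A.9) and Lemma A.8,
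$$|\ell_j(\delta(b))|\lesssim\frac{\lambda_j}b\Big(1+\sum_{k\ne j}|\mu_{jk}|\Big)\lesssim\frac{J^{1-\gamma}\log(2J)}b.$$
The weight condition gives $\mathrm{Rem}\lesssim1/\log n$.

In both cases, (A.12) implies $\Delta^2\gtrsim n^{-1/2}$ for large $n$. ∎

*Proof of Proposition 3.7.* The ridge bound follows from Lemma A.5. Its first term is at most $\lambda\|\beta^*\|^2$, and $\operatorname{df}(1/n)\lesssim\log n$.

For splitting, form $A$ from $b-1$ rows and put $k=b-3$. We bound its trace by the argument of [HMT11, Section 10]. Let $Z_1$ be the first $k$ columns of $Z$. For $j\le k$ let $v=Z_1(Z_1^TZ_1)^{-1}e_j$. The inverse Wishart mean gives $\mathbb E\|v\|^2=1$, and
$$A_{jj}\le\|\sqrt{\lambda_j}e_j-X^Tv\|^2=\sum_{l>k}\lambda_l\langle v,\zeta_l\rangle^2.$$
For $j>k$ we have $A_{jj}\le\lambda_j$. Hence $\mathbb E\operatorname{tr}A\le(k+1)\sum_{l>k}\lambda_l\lesssim b\rho^b$.

Since $\Sigma-A$ has rank $b-1$, the third eigenvalue of $A$ is at least $\lambda_{b+2}$. Given $A$, the variable $Q$ therefore dominates $\lambda_{b+2}$ times a chi-squared variable with three degrees of freedom. Thus $\mathbb E[1/Q\mid A]\le1/\lambda_{b+2}$. Using $\|Az\|^2\le\|A\|Q$, we obtain
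$$\mathbb E\|W\|_F^2=b\,\mathbb E\frac{\|Az\|^2}{Q^2}\le\frac{b\,\mathbb E\operatorname{tr}A}{\lambda_{b+2}}\lesssim b^2.$$
For conditionally centered noise, convexity now bounds the expected excess risk of $\bar\beta_M$ by
$$\|\beta^*\|^2\,\mathbb E\operatorname{tr}A+\frac{\tau^2}M\mathbb E\|W\|_F^2\lesssim b\rho^b+\frac{b^3}n.$$
The choice $b=\lceil\log n\rceil$ completes the proof. ∎
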